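\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf The Worst-Case Price of Goal Staying in Sum-of-Costs\\ Anonymous Multi-Agent Path Finding Is $\Theta(\sqrt N)$,\\ and $\Theta(N^{1/3})$ for Disjoint Starts and Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Anonymous Multi-Agent Path Finding (AMAPF), the sum-of-costs (SoC) can be minimized by network flow if agents disappear at their goals, while the problem is NP-hard if they stay there. We determine how far apart the two optima can be. For $N$ agents, the worst-case ratio is $\Theta(\sqrt N)$. It is $\Theta(N^{1/3})$ if no start is a goal, and we find its order for every size of the overlap between starts and goals. If no start is a goal and the graph has bounded degree, as grids with obstacles do, the ratio is $O(\log^2N)$. The upper bounds come with polynomial-time algorithms. We also show that, for a sufficiently long horizon, the linear programming relaxation with goal-settlement constraints is always within a constant factor of the disappearing optimum. The same bounds therefore hold for its integrality gap.
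\end{abstract}

\section{Introduction}

In Anonymous Multi-Agent Path Finding (AMAPF), $N$ interchangeable agents move on a graph, without collisions, from a set of starts to a set of goals. A common objective is the sum-of-costs (SoC), the total of their completion times. Its meaning depends on a convention: an agent that has finished either \emph{stays} on its goal as an obstacle or \emph{disappears}~\cite{Stern}.

The convention decides the complexity of the problem. The disappearing optimum is a minimum-cost flow~\cite{YuLaValle,AliYakovlev}, whereas Ma~\cite{Ma} recently proved that the goal-staying optimum is NP-hard to compute. Ma also added goal-settlement variables to the flow model and gave an instance on which the resulting linear programming (LP) relaxation has integrality gap $7/6$. These results do not say how different the two optima are. If they were always close, the flow value would be a reliable estimate of the hard one. Moreover, both constructions in~\cite{Ma} use vertices that are at once starts and goals, and it is unclear how much this feature matters. \emph{By what factor can goal staying raise the optimal SoC? Which features of an instance allow a large increase, and does the settlement LP detect it?}

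We call this factor the \emph{price of goal staying} and show that
\begin{center}
\fbox{\emph{\textbf{the worst-case price of goal staying is $\Theta(\sqrt N)$.}}}
\end{center}
A large price arises when agents queue for a bottleneck and their only waiting places lie behind long rows of goals. None of these goals can settle until the waiting agent has passed. When no start is a goal, every agent that finishes early leaves a waiting place near its goal, and the exponent drops from $1/2$ to $1/3$. When the degree is also bounded, waiting agents can be gathered in groups that share one way out, and the price becomes at most polylogarithmic.

Our contributions are as follows.
\begin{enumerate}
\item For a sufficiently long horizon, the settlement LP lies between the disappearing optimum and $30$ times that optimum on every instance (Theorem~\ref{thm:lp}). Its integrality gap thus equals the price up to a constant factor.
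\item If $\kappa$ starts are goals and $r=N-\kappa\ge1$ are not, the worst-case price is
\[
\Theta\bigl(\min\{r,\ r^{1/3}+\kappa/\sqrt N\}\bigr)
\]
(Theorem~\ref{thm:main}). This is our main result.
\item On graphs of bounded degree with disjoint starts and goals, the price is $O(\log^2N)$. This gives a polynomial-time $O(\log^2N)$-approximation for such instances, certified by the flow value (Theorem~\ref{thm:degree}).
\end{enumerate}

\begin{table}[t]
\centering
\footnotesize
\caption{Worst-case price of goal staying, as proved here. The same bounds hold for the integrality gap of the settlement LP with a sufficiently long horizon.}
\label{tab:results}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
\textbf{Graph} & \textbf{Overlap allowed} & \textbf{No start is a goal}\\
\hline
general & $\Theta(\sqrt N)$ & $\Theta(N^{1/3})$\\
tree & $\Theta(\sqrt N)$ & $\Theta(N^{1/3})$\\
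degree $\le\Delta$, fixed $\Delta\ge3$ & $\Theta(\sqrt N)$ & $O(\log^2N)$\\
2D grid with holes & $\Theta(\sqrt N)$ & $O(\log^2N)$\\
\hline
\end{tabular}
\end{table}

\section{Related Work: Cost Bounds for AMAPF}

Yu and LaValle~\cite{YuLaValle} reduced AMAPF to flow in a time-expanded network. Ali and Yakovlev~\cite{AliYakovlev} give optimal flow-based solvers, including one for disappearing SoC. Fine, Atzmon, and Agmon~\cite{Fine} treat disappearing, staying, and replacement at goals under individual deadlines. The closest work is Ma's~\cite{Ma}, from which we take the settlement LP. We know of no published bound on its integrality gap beyond the example given there, and of no published worst-case comparison of the two SoC optima.

Known upper bounds on goal-staying SoC depend on the size of the graph. The TSWAP algorithm of Okumura and D\'efago~\cite{Okumura} has SoC at most $N^2$ times the diameter, and Calvi et al.~\cite{Calvi} obtain $N(|V|-N)$ on a tree with vertex set $V$. The bounds in Table~\ref{tab:results} are instead relative to a lower bound for the given instance.

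Several of our tools have precedents. Scheduling in time proportional to congestion plus dilation goes back to Leighton, Maggs, and Rao~\cite{LMR}. In their packet model, undispatched and delivered packets block nothing, so we prove a version for agents. Exchanging targets is central to TSWAP, and minimizing squared path lengths is used by Turpin, Michael, and Kumar~\cite{Turpin}. Geometrically growing rounds are standard for minimum latency~\cite{Blum}. Our bundling lemma combines cycle canceling, tree clusters with two boundary vertices in the style of Frederickson~\cite{Frederickson}, and the aggregation of demands familiar from buy-at-bulk network design~\cite{GKR}.

\section{Problem Formulation}

An instance consists of an undirected graph $G=(V,E)$ and sets $S,D\subseteq V$ of $N$ starts and $N$ goals. We assume that it is solvable and that $S\ne D$, and we write $\kappa=|S\cap D|$ and $r=N-\kappa$. We abbreviate $\log_2(N+1)$ as $\log N$.

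A \emph{configuration} is a set of $N$ vertices. A \emph{plan} takes one configuration to another in steps. In each step every agent waits or crosses an edge, no two agents meet at a vertex, and no two swap along an edge. A plan \emph{touches} a vertex if an agent enters or leaves it. In a plan from $S$ to $D$, a goal \emph{settles} at the last time it is entered, or at time $0$ if it never is. The SoC is the sum of the settlement times, and $\OPT$ is its minimum.

In the disappearing variant, each agent is assigned its own goal, occupies it at its completion time, and is absent afterwards. Let $W$ be the minimum total completion time in this variant. Then $r\le W\le\OPT$. The \emph{price of goal staying} is $\OPT/W$.

A \emph{routing} from $X$ to $Y$ is a family of $N$ simple paths matching $X$ to $Y$. Paths of length zero, called trivial, are allowed. The \emph{length} and the \emph{dilation} of a routing are the total and the maximum length of its paths. Its \emph{congestion} is the largest number of its paths through one vertex, and its \emph{span} is the set of vertices on its nontrivial paths. When a construction produces walks we erase their loops, which increases none of these.

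We use \emph{flow integrality} in the usual form. With integer supplies and integer arc and vertex capacities, a fractional flow can be replaced by an integral one of no greater cost inside its support. In a time-expanded network this yields trajectories without vertex conflicts. A swap is then removed by letting both agents wait and exchange roles.

\section{Flow Relaxation and Its Integrality Gap}

We recall the relaxation from~\cite{Ma}. A \emph{fractional plan} of duration $H$ sends mass $x_{uv}^t\ge0$ from $u$ to $v$ in step $t\in\{0,\dots,H-1\}$, where $v=u$ or $\{u,v\}\in E$. Mass is conserved, each vertex holds at most one unit at a time, and $x_{uv}^t+x_{vu}^t\le1$ on each edge. The settlement LP chooses a fractional plan from $S$ to $D$ and numbers $y_g^t\in[0,1]$ for $g\in D$, with $y_g^H=1$ and
\begin{equation}
x_{gg}^t+y_g^{t+1}-1\le y_g^t\le\min\{x_{gg}^t,y_g^{t+1}\}.
\label{eq:settle}
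\end{equation}
Its value $\LP$ is the minimum of $\sum_{g\in D}\sum_{t<H}(1-y_g^t)$. Throughout, $H$ is at least $24W$ and at least the duration of some optimal plan. The integer optimum is then $\OPT$.

\begin{theorem}
\label{thm:lp}
For every instance and every such horizon, $W\le\LP\le30W$.
\end{theorem}

The first lemma records all that our upper bounds use about a disappearing solution.

\begin{lemma}
\label{lem:weights}
There is a family $\cP$ of $r$ simple paths matching $S\setminus D$ to $D\setminus S$, with integer weights $w(P)\ge|P|$ of total at most $W$, such that for each $t\ge0$ every vertex lies on at most $t+1$ paths of weight at most $t$. In particular, every vertex lies on at most $1+\sqrt{2W}$ paths.
\end{lemma}

\begin{proof}
Take an optimal disappearing solution. From each $s\in S\setminus D$, follow its agent to its goal. While the goal reached is also a start, continue along the trajectory of the agent that started there. Since the assignment is a bijection, these walks end at distinct vertices of $D\setminus S$ and use disjoint sets of agents. Erase their loops, and let $w(P)$ be the total completion time of the agents used for $P$.

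If $v\in P$, one of these agents occupies $v$ at a time in $\{0,\dots,w(P)\}$. Different paths give different times, which proves the first bound. If $c$ paths contain $v$, their weights therefore total at least $c(c-1)/2$, which proves the second.
\end{proof}

We fix $\cP$ and $w$ for the rest of the paper.

\begin{lemma}
\label{lem:stream}
Let a routing from $X$ to $Y$ have congestion at most $c$ and dilation at most $d$, for integers $c,d\ge1$.
\begin{enumerate}
\item[(a)] There is a fractional plan from $X$ to $Y$ of duration $2(c+d-1)$ with the following property. If $v$ carries a trivial path and lies on $n$ other paths, then $x_{vv}^t\ge1-n/(2c)$ in every step.
\item[(b)] There is a plan from $X$ to $Y$ of the same duration that touches only the span.
\end{enumerate}
\end{lemma}

\begin{proof}
We first reach the occupancy $(\mathbf 1_X+\mathbf 1_Y)/2$. For a nontrivial path $(v_0,\dots,v_k)$, let $a_i$ be the number of vertices among $v_1,\dots,v_i$ that lie outside $X$. Send mass $1/(2c)$ from $v_i$ to $v_{i+1}$ in each of the steps $a_i,\dots,a_i+c-1$. Do this for all paths at once, and let all other mass wait. Each vertex sends at most $1/2$ per step, so the edge constraints hold.

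A vertex outside $X$ forwards passing mass one step after receiving it. It holds at most $1/2$ of passing mass and at most $1/2$ of delivered mass.

At a vertex $v\in X$, each passing path brings and removes equal mass in each step. If a nontrivial path ends at $v$, then a nontrivial path also begins there. That path sends from step $0$ on, so the mass delivered to $v$ never exceeds the mass dispatched from it. Hence $v$ always holds between $1/2$ and $1$, which covers what it must send. If its own path is trivial, it holds exactly $1$ and sends at most $n/(2c)$.

After $c+d-1$ steps the occupancy is $(\mathbf 1_X+\mathbf 1_Y)/2$. Apply the same construction to the reversed routing from $Y$, and append it backwards in time. This proves (a), and flow integrality gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Given a feasible $(x,y)$, put $y_g^{-1}=0$. Subtract $y_g^t$ from $x_{gg}^t$, and let mass $y_g^t-y_g^{t-1}$ leave the network from $g$ at time $t$, at cost $t$ per unit. By~\eqref{eq:settle}, this is a nonnegative flow that respects the vertex capacities and removes one unit at each goal. Its cost equals the LP objective. Flow integrality gives $W\le\LP$.

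For the upper bound, in phase $j=0,1,\dots$ we move the agents along the paths of $\cP$ with weight in $(2^{j-1},2^j]$ and give the other agents trivial paths. Apply Lemma~\ref{lem:stream}(a) with $c=2^j+2$ and $d=2^j$. Phase $j$ lasts at most $6\cdot2^j$ steps and ends before time $12\cdot2^j$, so all phases fit in the horizon. Set $y_g^t=\min_{t'\ge t}x_{gg}^{t'}$ for $t<H$. This satisfies~\eqref{eq:settle}.

The end of a path $P\in\cP$ contributes at most $24w(P)$ up to the end of the phase of $P$. In later phases it carries a trivial path, as each goal in $S\cap D$ does in all phases. Suppose that $g$ carries a trivial path in phase $j$ and lies on $n_j(g)$ other paths of that phase. Then $1-x_{gg}^t\le n_j(g)/2^{j+1}$ during the phase. This adds at most $12\cdot2^j\cdot n_j(g)/2^{j+1}=6n_j(g)$ to the objective. The numbers $n_j(g)$ count interior vertices of paths of $\cP$, so they total at most $W$. Hence $\LP\le24W+6W$.
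\end{proof}

\subsection{Instances with a Large Gap}

Define
\[
\Psi(N,\kappa)=\min\{r,\ r^{1/3}+\kappa/\sqrt N\}.
\]
We use the two trees in Figure~\ref{fig:trees}. Each has $k$ \emph{teeth} containing $M\ge1$ goals apiece, and a \emph{tail} of $k$ goals that are not starts.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.72cm,y=0.55cm,font=\small,
 vtx/.style={circle,draw,fill=white,minimum size=3.2mm,inner sep=0pt},
 st/.style={vtx,fill=gray!45},
 gl/.style={vtx,double,double distance=0.7pt},
 bo/.style={gl,fill=gray!45}]
\draw (0,0)--(8,0);
\foreach \x in {0,2,4}{
 \draw (\x,0)--(\x,3);
 \node[bo] at (\x,1){}; \node[bo] at (\x,2){}; \node[st] at (\x,3){};}
\foreach \x in {0,...,5}{\node[bo] at (\x,0){};}
\foreach \x in {6,7,8}{\node[gl] at (\x,0){};}
\node at (7,1.2){comb};
\draw (5,-2.5)--(8,-2.5);
\foreach \y in {-1.5,-2.5,-3.5}{
 \draw (0,\y)--(4,\y)--(5,-2.5);
 \foreach \x in {0,1,2}{\node[st] at (\x,\y){};}
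 \foreach \x in {3,4}{\node[gl] at (\x,\y){};}}
\node[vtx] at (5,-2.5){};
\foreach \x in {6,7,8}{\node[gl] at (\x,-2.5){};}
\node at (7,-3.5){spider};
\end{tikzpicture}
\caption{The two constructions for $k=3$ and $M=2$. Shading marks a start and a double border marks a goal.}
\label{fig:trees}
\end{figure}

\paragraph{Comb}
The spine is a path of $2k$ vertices of $S\cap D$, and the tail continues it at one end. A tooth is attached to every second spine vertex. It consists of $M$ vertices of $S\cap D$ followed by one vertex of $S\setminus D$.

In the disappearing variant, the agents on goals vanish at time $0$. The others reach the spine simultaneously and walk in file into the tail. This costs at most $k(M+3k+1)$.

\paragraph{Spider}
The teeth and the tail are attached to a center that is neither a start nor a goal. Each tooth consists of $M$ vertices of $D\setminus S$ followed by $M+1$ vertices of $S\setminus D$.

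In the disappearing variant, the first $M$ agents of each tooth advance $M$ steps and vanish. The last agent of tooth $i$ waits $i$ steps and then walks into the tail. This costs at most $kM^2+k(2M+2k+1)$.

To reach prescribed values of $\kappa$ and $r$, we pad either tree by extending its tail with vertices of $S\cap D$ and with adjacent start--goal pairs. This adds at most $r$ to the disappearing cost. A padded comb has maximum degree at most three and is an induced subgraph of the 2D grid.

\begin{lemma}
\label{lem:teeth}
In both padded trees, $\OPT\ge k^2M/2$.
\end{lemma}

\begin{proof}
Each tooth begins with $M+1$ agents. Suppose that one of its goals has settled by time $t$. The agents behind that goal can never leave, so they are exactly as many as the goals behind it. All tooth vertices in front of it are goals. The tooth therefore holds at most $M$ agents at time $t$.

At most $t$ teeth can be in this state. In the spider, each has sent an agent to the center, which admits one agent per step. In the comb, each has an empty vertex, while the spine and teeth begin full and lose at most one agent per step. Thus at least $(k-t)M$ goals are unsettled at time $t$. Sum over $t=0,\dots,k-1$.
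\end{proof}

\begin{proposition}
\label{prop:lower}
For all $0\le\kappa<N$, some instance on a tree has price $\Omega(\Psi(N,\kappa))$.
\end{proposition}

\begin{proof}
The price is always at least $1$, so assume $r\ge2$. Take a spider with $k=M^2$, where $M$ is the largest integer with $M^2(M+1)\le r$. Then $W=O(M^4)$ and $\OPT\ge M^5/2$, so the price is $\Omega(r^{1/3})$.

It remains to obtain $\Omega(\min\{r,\kappa/\sqrt N\})$. Put $k=\min\{r,\lceil\sqrt N\rceil\}$. If $\kappa<6k$, then $\kappa/\sqrt N=O(1)$ and there is nothing to prove. Otherwise take a comb with $M=\lfloor\kappa/k\rfloor-2\ge\kappa/(2k)$. Then $W=O(N)$ and $\OPT\ge k\kappa/4$, so the price is $\Omega(k\kappa/N)$. If $k=\lceil\sqrt N\rceil$, this is $\Omega(\kappa/\sqrt N)$. If $k=r$, then $\kappa\ge6N/7$ and it is $\Omega(r)$.
\end{proof}

\section{The Tight Price of Goal Staying}

We next show that these two trees are worst possible up to a constant factor.

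\begin{theorem}
\label{thm:main}
Let $0\le\kappa<N$. Over all instances with $N$ agents and $|S\cap D|=\kappa$, the supremum of $\OPT/W$ is $\Theta(\Psi(N,\kappa))$, and so is the supremum of $\OPT/\LP$. A plan of SoC $O(\Psi(N,\kappa)\,W)$ can be computed in polynomial time.
\end{theorem}

Thus the worst-case price remains $\Theta(N^{1/3})$ for $\kappa=O(N^{5/6})$ and reaches $\Theta(\sqrt N)$ at $\kappa=\lfloor N/2\rfloor$. The proof requires ways to schedule a routing and a way to concentrate slow traffic on few vertices.

\subsection{Scheduling a Routing}

\begin{lemma}
\label{lem:few}
$\OPT\le rW$.
\end{lemma}

\begin{proof}
View $\cP$ as a multiset of at most $W$ arcs, and delete directed cycles. All in-degrees and out-degrees are at most $r$. We move agents along these arcs and delete each arc when it is used. If $X$ is the current configuration, out-degree minus in-degree always equals $\mathbf 1_X-\mathbf 1_D$.

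Let $U$ be the set of vertices incident to remaining arcs. Goals outside $U$ have settled. Since $X$ and $D$ agree outside $U$, we have $|U\cap X|=|U\cap D|$.

Send mass $1/r$ along each arc that leaves an occupied vertex. An occupied vertex sends at most $1$ and receives no more than it sends, and an empty vertex receives at most $1$. Each vertex of $U\cap X$ sends at least $1/r$. By flow integrality, some legal step uses at least $|U\cap D|/r$ arcs. Repeating such steps, the numbers of unsettled goals sum over time to at most $rW$.
\end{proof}

Lemma~\ref{lem:stream} may keep every goal waiting for the longest path. The next lemma moves long-distance agents out of the way early.

\begin{lemma}
\label{lem:advance}
Let a routing from $X$ to $Y$ have length $L$ and congestion at most $c$, for integers $c\ge2$ and $t\ge1$. There are an integer $m\ge0$, a configuration $X'$, and
\begin{enumerate}
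\item[(a)] a plan from $X$ to $X'$ of duration
\[
O(c+t+\min\{L/t,\ c\log N\});
\]
\item[(b)] a routing from $X'$ to $Y$ of congestion at most $c$ and length at most $L-mt$, whose span contains at most $m$ vertices of $Y$.
\end{enumerate}
The touched vertices and the new span lie in the original span.
\end{lemma}

\begin{proof}
Number the positions of each path from $0$. Suppose that a path $P$ visits the end of a path $Q$ at a position $p>|Q|$. Stop $P$ there and append its remainder to $Q$. Length, congestion, and span do not grow, and the sum of squared lengths falls by at least $2(|P|-p)(p-|Q|)>0$. After at most $L^2$ such exchanges,
\begin{equation}
\text{every visit to the end of $Q$ has position at most $|Q|$}
\label{eq:uncross}
\end{equation}
for every path $Q$.

Call a path \emph{long} if its length exceeds $t$, and let $m\le L/t$ be the number of long paths. We choose distinct stopping vertices on the long paths, at positions in $(t,T]$. Either of two values of $T$ works.

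For $T=t+m$, long paths of length at most $T$ stop at their ends. Each other long path has $m$ candidates, so these paths can choose greedily.

For $T=t+\lceil c\ln(N+1)\rceil$, put $\alpha=1-1/c$. A long path $P$ assigns mass $(1-\alpha)\alpha^{T-p}$ to its vertex at each position $p\in(t,T]$ with $p<|P|$. If $|P|\le T$, it also assigns $1-\alpha^{T-|P|+1}$ to its end. Its total is $1-\alpha^{T-t}>1-1/N$. By~\eqref{eq:uncross}, the end of a long path $Q$ with $|Q|\le T$ receives at most
\[
1-\alpha^{T-|Q|+1}+(c-1)(1-\alpha)\alpha^{T-|Q|}=1.
\]
Any other vertex receives at most $c(1-\alpha)=1$. We have a fractional bipartite matching of size greater than $m-1$, so some matching covers all long paths.

Use the smaller $T$, and let the paths that are not long stop at their ends. By~\eqref{eq:uncross}, no such end occurs at a position above $t$. All stopping vertices are therefore distinct and form a configuration $X'$. Lemma~\ref{lem:stream}(b), applied to the prefixes, gives (a). The suffixes give (b), because the nontrivial ones meet $Y$ only at ends of long paths.
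\end{proof}

\begin{lemma}
\label{lem:finish}
Let $\Lambda\ge1$ be an integer. Suppose that a routing from $X$ to $D$ has congestion $O(\Lambda)$, length $O(\Lambda^2)$, and $n$ goals in its span. Then some plan from $X$ to $D$ has SoC $O(\Lambda^2+\Lambda n)$ and touches only the span.
\end{lemma}

\begin{proof}
In round $j=0,1,\dots$, apply Lemma~\ref{lem:advance} to the remaining routing with $t=2^j\Lambda$, obtaining $m_j$. Stop when $m_j=0$. Round $j$ ends by time $O(2^j\Lambda)$. It touches at most $n$ goals if $j=0$ and at most $m_{j-1}$ goals otherwise. The decreases in length give $\sum_jm_j2^j\Lambda=O(\Lambda^2)$.
\end{proof}

\subsection{Bundling}

From now on, a \emph{flow} is an antisymmetric integer function $f$ on the edges of a graph. We write $\partial f(v)$ for the net outflow at $v$, and put $\|f\|=\sum_e|f(e)|$ and $\|f\|_\infty=\max_e|f(e)|$. Vertices with $\partial f\ne0$ are \emph{terminals}. A flow \emph{from $X$ to $Y$} has $\partial f=\mathbf 1_X-\mathbf 1_Y$. Every flow decomposes into cycles and $\frac12\sum_v|\partial f(v)|$ source--sink paths, all following its direction on each edge.

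The next lemma splits a flow into paths that overlap little and a remainder supported on few edges.

\begin{lemma}
\label{lem:bundle}
Let $f$ be a flow with $\partial f\in\{0,\pm1\}$ and at most $2q$ terminals, and let $b\ge1$ be an integer. There are a flow $\hat f$, at most $4q/b$ vertices called \emph{ports}, and edge-disjoint trees called \emph{clusters}, each cluster $C$ carrying a flow $R_C$, with the following properties.
\begin{enumerate}
\item[(a)] $\partial\hat f=\partial f$ and $\|\hat f\|\le\|f\|$. Each $\hat f(e)$ lies between the roundings of $f(e)$ down and up to a multiple of $16b$.
\item[(b)] Clusters share only ports. Each contains at most two ports, and these are leaves of it.
\item[(c)] $\partial R_C=\partial f$ at the non-port vertices of $C$. Each $R_C$ decomposes into fewer than $4b$ paths, and there are at most $14q$ such paths in all.
\item[(d)] Let $R=\sum_CR_C$. Every edge with $R(e)\ne\hat f(e)$, called \emph{heavy}, has $|\hat f(e)|\ge2b$ and $|R(e)|\le|\hat f(e)|/2$.
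\end{enumerate}
\end{lemma}

\begin{proof}
Consider the edges whose value is not a multiple of $16b$. While they contain a cycle, push flow around it until one more value becomes a multiple. The norm changes linearly until then, so we can choose a direction that does not increase it. The result $\hat f$ satisfies (a), and its non-multiple edges form a forest.

Root the trees of this forest and scan them bottom-up. Make a vertex a port when the part of its subtree not yet cut off by ports contains at least $b$ terminals. This creates at most $2q/b$ ports. Then add all lowest common ancestors of ports, which at most doubles their number. After deleting the ports, each component has fewer than $b$ terminals and is adjacent to at most two ports. A cluster is such a component with its edges to ports, or a forest edge between two ports. This gives (b). Since we are in a forest, at most $4q/b$ clusters have two ports.

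Let $R_C^0$ be the flow on $C$ whose net outflow is $\partial f$ at non-port vertices, with the whole imbalance absorbed at one port. If $C$ has no port, the imbalance is a multiple of $16b$ of absolute value below $b$, so it is zero. The flow $R_C^0$ consists of no more paths than $C$ has non-port terminals, hence fewer than $b$.

On $C$, the difference $\hat f-R_C^0$ is conserved modulo $16b$ at non-port vertices. It is therefore congruent to a constant $x$ along the path between the two ports, if there are two, and to zero elsewhere. If $x$ has a representative with $|x|\le3b$, obtain $R_C$ by adding $x$ units along this path to $R_C^0$. In all other cases let $R_C=R_C^0$. The total number of paths is at most $2q+3b\cdot4q/b$, which gives (c).

For (d), suppose $R(e)\ne\hat f(e)$. If the two are congruent, then $|R(e)|<4b$ and $|\hat f(e)|>12b$. Otherwise $e$ lies on a path between ports whose constant $x$ is more than $3b$ away from every multiple of $16b$. Then $|R(e)|<b$ and $|\hat f(e)|>2b$.
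\end{proof}

\subsection{A Two-Stage Plan}

Put $\Lambda=\lceil\sqrt W\rceil$, and let $V_0$ be the set of vertices on the paths of $\cP$. We now rebuild $\cP$ so that a short first stage leaves few goals of $D\setminus S$ in the way of the remaining traffic.

\begin{lemma}
\label{lem:split}
For each integer $1\le\theta\le\Lambda$, there are paths inside $V_0$ matching $S\setminus D$ to $D\setminus S$, each labeled \emph{early} or \emph{late}, such that
\begin{enumerate}
\item[(a)] the early paths have congestion and dilation $O(\theta^2)$;
\item[(b)] the late paths have congestion $O(\Lambda)$ and total length $O(W)$, and they contain $O(W/\theta)$ vertices of $D\setminus S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a path of $\cP$ \emph{slow} if its weight exceeds $\theta^2$. There are at most $q=W/\theta^2$ slow paths.

\emph{Rerouting the slow paths.}
Split each vertex $v$ into an edge $v^-v^+$, and replace each edge $\{u,v\}$ by $u^+v^-$ and $v^+u^-$. A slow path from $s$ to $g$ lifts to a path from $s^-$ to $g^+$. The lifts sum to a flow $f$ with $\|f\|\le3W$ that is nonnegative in the directions just listed. Apply Lemma~\ref{lem:bundle} with $b=\theta$. By its part (a), $\hat f$ is also nonnegative, vanishes where $f$ does, and has $\hat f(v^-v^+)=O(\Lambda)$. By conservation, the edges at $v^-$ and $v^+$ carry $O(\Lambda)$ in total.

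Call the paths of the flows $R_C$ \emph{light segments}. Decompose $\hat f-R$, discard the cycles, and call its paths \emph{heavy segments}. There are $O(q)$ segments, and $|R|+|\hat f-R|\le2|\hat f|$ on each edge. At each vertex, the number of segments that begin minus the number that end is $\partial f$. We can therefore chain segments, using each at most once, into walks matching the sources of $f$ to its sinks. Project these walks to $G$ and erase loops within each segment.

The walks lie in $V_0$, have total length $O(W)$, and visit each vertex $O(\Lambda)$ times. Their heavy segments cover $O(W/\theta)$ vertices, since each heavy edge carries at least $2\theta$. Each vertex $v$ is interior to fewer than $8\theta$ light segments. Indeed, such a visit lifts to a visit to a non-port copy of $v$, and that copy lies in only one cluster.

\emph{Cutting the walks.}
For $g\in D\setminus S$, let $P_g\in\cP$ be the path ending at $g$. Call $g$ \emph{near} if $w(P_g)\le\theta$. At most $W/\theta$ vertices of $D\setminus S$ are not near.

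Divide the interiors of the light segments of the walks into $O(q)$ \emph{runs} of at most $\theta^2$ consecutive vertices. Process the runs one at a time, with all near goals initially unused. If a run contains at least two unused near goals, cut its walk at the first and at the last of them and mark these two as used. The piece between these two cuts is early. At the end, all other pieces are late.

Each used goal $g$ ends one piece and begins another. Prepend $P_g$ to the piece that begins there. The paths of $\cP$ that are neither slow nor prepended are kept and labeled early. The resulting family again matches $S\setminus D$ to $D\setminus S$.

An early member has length at most $\theta+\theta^2$. A vertex lies on at most $\theta^2+1$ paths of $\cP$ that are not slow, and in fewer than $8\theta$ runs. This proves (a).

The bounds on length and congestion in (b) follow from those for the walks and for $\cP$. It remains to count the near goals on late members. Prepended paths contain $O(q\theta)$ vertices, heavy segments contain $O(W/\theta)$, and there are $O(q)$ segment ends. Any other such goal occurs in a run, outside the interior of its early piece if it has one. It is then either used, or it was the only unused near goal of that run when the run was processed. There are $O(q)$ goals of these two kinds. The total is $O(W/\theta)$.
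\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:lower}, Theorem~\ref{thm:lp}, and Lemma~\ref{lem:few}, it suffices to find a plan of SoC $O((r^{1/3}+\kappa/\sqrt N)W)$.

The set $V_0$ contains at most $\kappa_0=\min\{\kappa,W\}$ vertices of $S\cap D$. We have
\begin{equation}
\Lambda\kappa_0=O(W\kappa/\sqrt N).
\label{eq:overlap}
\end{equation}
For $\kappa\le N/2$, this follows from $W\ge r\ge N/2$. For $\kappa>N/2$, it follows from $\kappa_0\le\sqrt{\kappa W}$.

Suppose first that $W\ge r^{4/3}$. Add trivial paths to $\cP$ and apply Lemma~\ref{lem:finish}. The SoC is $O(W+\Lambda r+\Lambda\kappa_0)$, and $\Lambda r\le2r^{1/3}W$.

Otherwise put $\theta=\lceil\sqrt W/r^{1/3}\rceil$. Since $r\le W<r^{4/3}$,
\begin{equation}
\theta^2\le4\Lambda,\quad r\theta^2\le4r^{1/3}W,\quad \Lambda/\theta\le2r^{1/3}.
\label{eq:theta}
\end{equation}
Take the paths of Lemma~\ref{lem:split}. They lead from $S\setminus D$ to $D\setminus S$, so moving along any subfamily yields a configuration. Execute the early paths by Lemma~\ref{lem:stream}(b) in $O(\theta^2)$ steps, and then the late paths by Lemma~\ref{lem:finish}. Only goals in $V_0$ are touched, so the SoC is
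\[
O\bigl(\theta^2(r+\kappa_0)+W+\Lambda(W/\theta+\kappa_0)\bigr).
\]
By~\eqref{eq:overlap} and~\eqref{eq:theta}, this is the required bound.

Finally, $W$ is polynomial in $|V|$, and an optimal disappearing solution can be found in polynomial time~\cite{YuLaValle,AliYakovlev}. The construction then uses polynomially many flow computations and path operations.
\end{proof}

\section{Bounded Degree and Disjoint Starts and Goals}

The comb uses overlap, and the spider uses a vertex of high degree. A polynomial price requires one of these two features.

\begin{theorem}
\label{thm:degree}
Fix $\Delta$. If $G$ has maximum degree at most $\Delta$ and $S\cap D=\emptyset$, then a plan of SoC $O(W\log^2N)$ exists and can be computed in polynomial time.
\end{theorem}

Constants in this section may depend on $\Delta$. We work from long time scales to short ones. At each scale, bundling isolates traffic that can run earlier, and we store its agents on empty vertices that can be reached past few goals.

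The next two lemmas share the following setting. We have configurations $X,Y$, an integer $b\ge1$, and a family $\cQ$ of $N-q$ simple paths with distinct endpoints. Each path has length at most $b$, begins outside $X\cup Y$, and ends in $X\cap Y$. At most $2b$ of them contain any one vertex. They represent journeys that are already complete.

Call a vertex \emph{full} if a path of $\cQ$ ends there, \emph{free} if it lies outside $X\cup Y$, and \emph{ordinary} in either case. At most $2q$ vertices are not ordinary. Put $K=44$.

\subsection{Finding Storage}

A \emph{seed} is a rooted subtree of $G$ with exactly $Kb$ ordinary vertices apart from its root.

\begin{lemma}
\label{lem:storage}
Take $n=O(q/b)$ seeds such that each edge lies in at most two of them and each vertex is a non-root vertex of at most two. For each seed, place at most $4b$ units at its root. Then some flow $A$ carries these units to distinct free vertices, has $\|A\|_\infty=O(b)$, and is supported on $O(q\log N)$ edges.
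\end{lemma}

\begin{proof}
Assume $n\ge1$. Partition each component of $G$ that contains a seed into vertex-disjoint trees, called \emph{cells}, with between $Kb$ and $(\Delta+1)Kb$ ordinary vertices each. To do so, repeatedly detach from a rooted spanning tree a minimal rooted subtree with at least $Kb$ ordinary vertices, and join the final remainder to an adjacent cell.

A cell is \emph{rich} if at least a third of its ordinary vertices are free. In every other cell, give each free vertex two full vertices of that cell as its private \emph{successors}.

We first route one unit of mass per seed fractionally into rich cells. Spread it along the seed, from the root, evenly over its $Kb$ ordinary non-root vertices. Each vertex receives at most $\mu=2/(Kb)$. Then proceed in rounds:
\begin{itemize}
\item mass on a full vertex follows its path of $\cQ$ backwards, to a free vertex;
\item mass on a free vertex of a rich cell is absorbed;
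\item mass on any other free vertex moves within its cell, half to each successor.
\end{itemize}
Under these rules, each vertex receives mass from at most one vertex, and mass is halved in every second round. Thus the mass present on a vertex after $i$ rounds is at most $\mu2^{-\lfloor i/2\rfloor}$, and its sum over all $i$ is at most $4\mu$. At most $2N$ vertices pass mass on. Hence all mass is absorbed in the limit, and the moving mass, summed over the rounds, is at most
\[
\sum_{i\ge0}\min\{n,\ 2N\mu2^{-\lfloor i/2\rfloor}\}=O(n\log N).
\]

An edge carries mass at most $2$ within seeds, at most $2b\cdot4\mu$ along $\cQ$, and at most $(\Delta+1)Kb\cdot4\mu$ within its cell. This is $O(1)$ in total. Each move, including the initial one, crosses $O(b)$ edges with two ordinary ends, and $G$ has only $O(q)$ other edges. The fractional flow therefore has total length $O(nb\log N+q)=O(q\log N)$.

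A rich cell with $\varphi\ge Kb/3$ free vertices absorbs at most $4\mu\varphi$, and
\[
\lceil4\mu\varphi\rceil\le\frac{8\varphi}{Kb}+\frac{3\varphi}{Kb}=\frac{\varphi}{4b}.
\]
Give the cell a sink of capacity $\lceil4\mu\varphi\rceil$. Flow integrality yields one path per seed from its root to a rich cell, with $O(1)$ paths per edge and total length $O(q\log N)$.

Send the units of each seed along its path. No cell receives more units than it has free vertices, so we can distribute them within the cells, adding $O(b)$ per edge. At most $n$ cells are used, and together they have $O(nb+q)=O(q)$ vertices.
\end{proof}

\subsection{Separating One Time Scale}

A flow \emph{meets} a vertex if it is nonzero on an incident edge.

\begin{lemma}
\label{lem:peel}
For every flow $f$ from $X$ to $Y$, there are a configuration $Z$ with $|X\triangle Z|\le28q$, a flow $f'$ from $X$ to $Z$, a flow $h$ from $Z$ to $Y$, and a number $\delta\ge0$ such that
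\begin{enumerate}
\item[(a)] $\|f'\|_\infty=O(b)$ and $\|h\|_\infty\le\|f\|_\infty+O(b)$;
\item[(b)] $\|f'\|\le\|f\|-\delta+O(bq\log N)$;
\item[(c)] $\|h\|=O(\delta+bq\log N)$;
\item[(d)] $h$ meets $O(\delta/b+q\log N)$ full vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
The flow $f$ has at most $2q$ terminals. Apply Lemma~\ref{lem:bundle} in $G$, and take the at most $14q$ paths of its part (c). By the degree bound, only $O(q/b)$ clusters have a port. We modify the paths in three steps.

First, call a cluster \emph{small} if it has a port and fewer than $Kb$ ordinary non-port vertices. Discard all paths in small clusters. These clusters contain $O(q)$ full vertices altogether.

Second, process the remaining paths that begin at a port, one at a time. Shorten each so that it begins at its first unused full vertex, and mark that vertex as used. If there is no such vertex, discard the path. All full vertices on the removed portions are used, and at most $14q$ vertices are used. Let $R'$ be the sum of the surviving paths.

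Third, for each cluster and each port at which some of its surviving paths end, grow a seed from that port inside the cluster, avoiding the other port. This is possible because the cluster is not small and its ports are leaves. Lemma~\ref{lem:storage} gives a flow $A$ that carries the arriving units on to free vertices.

Put $f'=R'+A$ and $h=\hat f-f'$. The flow $f'$ takes at most $14q$ units from distinct vertices of $X$, namely sources of $f$ and used vertices. It delivers them to distinct vertices outside $X$, namely sinks of $f$ and free vertices. This defines $Z$, and (a) follows from $\|R'\|_\infty<4b$ and Lemma~\ref{lem:bundle}(a).

Let $\delta=\|\hat f\|-\|R'\|$. Since $\|A\|=O(bq\log N)$, we get (b). On each edge, $R'$ lies between $0$ and $R$. Lemma~\ref{lem:bundle}(d) thus gives
\[
|\hat f(e)-R'(e)|\le3\bigl(|\hat f(e)|-|R'(e)|\bigr),
\]
which proves $\delta\ge0$ and (c). Each heavy edge contributes at least $b$ to $\delta$, so there are at most $\delta/b$ heavy edges. A full vertex met by $h$ is on a heavy edge, is in a small cluster, is used, or is met by $A$. This proves (d).
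\end{proof}

\subsection{Combining the Scales}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Here $|\cP|=N\le W$. Put $\Gamma=58$ and $b_j=\Gamma^{j-1}$, and let $J$ be the least index with $b_J\ge W$.

\emph{Construction.}
For $j=J,\dots,0$, we define a family $\cQ_j\subseteq\cP$ of paths of weight at most $b_j$, a configuration $Y_j$, and a flow $f_j$ from $X_j$ to $Y_j$. Here $X_j$ is obtained from $S$ by moving along the paths of $\cQ_j$. Because $S\cap D=\emptyset$, these paths begin outside $X_j$ and end in $X_j$. We maintain the same property for $Y_j$.

Begin with $\cQ_J=\cP$, $X_J=Y_J=D$, and $f_J=0$. For $j\ge1$, the family $\cQ_j$ has congestion at most $b_j+1\le2b_j$. So Lemma~\ref{lem:peel} applies to $f_j$ with $b=b_j$ and $q=q_j:=N-|\cQ_j|$. Denote its outputs $Z,f',h,\delta$ by $Y_{j-1},f'_j,h_j,\delta_j$.

Let $\cQ_{j-1}$ consist of the paths of $\cQ_j$ that have weight at most $b_{j-1}$ and no endpoint in $X_j\triangle Y_{j-1}$. Let $f_{j-1}$ be the sum of $f'_j$ and the paths of $\cQ_j\setminus\cQ_{j-1}$. The required properties are preserved.

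Since $b_0<1$, we end with $\cQ_0=\emptyset$ and $X_0=S$. Put $h_0=f_0$ and $Y_{-1}=S$. Each $h_j$ is then a flow from $Y_{j-1}$ to $Y_j$. By Lemma~\ref{lem:peel}(a), $\|f_{j-1}\|_\infty=O(b_j)$, and hence $\|h_j\|_\infty=O(\Gamma^j)$.

\emph{Size of the flows.}
Let $n_j$ count the paths of $\cP$ with weight in $(b_{j-1},b_j]$. Then $q_{j-1}\le29q_j+n_j$, so
\[
b_{j-1}q_{j-1}\le\tfrac12b_jq_j+b_{j-1}n_j.
\]
With $q_J=0$, summation gives $\sum_jb_jq_j\le2W$. Each path of $\cP$ is added to a flow once. Summing Lemma~\ref{lem:peel}(b) therefore gives
\[
\|f_0\|+\sum_j\delta_j=O(W\log N).
\]
Let $N_j$ be the number of goals met by $h_j$. All but $q_j$ goals are full at scale $j$, and $N_0\le W$. Parts (c) and (d) of Lemma~\ref{lem:peel} now yield
\begin{equation}
\sum_{j=0}^J\bigl(\|h_j\|+\Gamma^jN_j\bigr)=O(W\log N).
\label{eq:total}
\end{equation}

\emph{Schedule.}
Decompose $h_j$ into a routing from $Y_{j-1}$ to $Y_j$. Its length is at most $\|h_j\|$, and by the degree bound its congestion is $O(\Gamma^j)$. For $j>J$, put $Y_j=D$ and $h_j=0$.

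In round $j=0,1,\dots$, append this routing to the one left over from the preceding round. The congestions add up to $O(\Gamma^j)$. Apply Lemma~\ref{lem:advance} with $t=\Gamma^j$, obtaining $m_j$, and execute its plan. Stop when $j\ge J$ and $m_j=0$. Round $j$ ends by time $O(\Gamma^j\log N)$, and $\sum_jm_j\Gamma^j\le\sum_j\|h_j\|$.

Consider a goal that is touched in round $j$ and met by no $h_i$ with $i\ge j$. It belongs to $Y_{j-1}$ and to the span of the leftover routing. There are at most $m_{j-1}$ such goals, where $m_{-1}=0$. The SoC is therefore at most
\[
\sum_{j\ge0}O(\Gamma^j\log N)\Bigl(m_{j-1}+\sum_{i\ge j}N_i\Bigr),
\]
which is $O(W\log^2N)$ by~\eqref{eq:total}.

The infinite process in Lemma~\ref{lem:storage} serves only to bound the value of a minimum-cost flow, which the algorithm computes directly. All steps thus take polynomial time.
\end{proof}

\section{Discussion and Conclusion}

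We determined the worst-case price of goal staying up to a constant factor, for every number of agents and every overlap between starts and goals. The disappearing optimum can underestimate the goal-staying optimum by a factor of order $\sqrt N$, even on a grid with holes. The settlement constraints recover at most a constant factor of this loss. The proof of Theorem~\ref{thm:lp} shows why: the LP can spread the passage of one agent through a goal over many steps and pay $O(1)$ for it, however late it occurs. A substantially stronger relaxation would have to charge for the lateness of such a passage.

Overlap between starts and goals may look like a minor modeling choice, but on bounded-degree graphs it separates a polynomial price from a polylogarithmic one. We do not know whether Theorem~\ref{thm:degree} is tight, and we have no superconstant lower bound in its setting. One logarithm comes from stopping long paths in Lemma~\ref{lem:advance}, and the other from the search for storage in Lemma~\ref{lem:storage}. Avoiding both losses would give a constant-factor approximation on grids with obstacles whenever no start is a goal.

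\begin{thebibliography}{99}
\footnotesize

\bibitem{Stern}
R.~Stern et al., ``Multi-agent pathfinding: Definitions, variants, and benchmarks,'' in \emph{SoCS}, 2019, pp.~151--159.

\bibitem{YuLaValle}
J.~Yu and S.~M. LaValle, ``Multi-agent path planning and network flow,'' in \emph{WAFR}, Springer Tracts in Advanced Robotics, vol.~86, 2013, pp.~157--173.

\bibitem{AliYakovlev}
Z.~A. Ali and K.~Yakovlev, ``Bulk search for optimally solving two variants of anonymous multi-agent pathfinding,'' \emph{Journal of Artificial Intelligence Research}, vol.~86, 2026.

\bibitem{Ma}
H.~Ma, ``Goal staying makes sum-of-costs anonymous multi-agent path finding NP-hard,'' arXiv:2608.28658, 2026.

\bibitem{Fine}
G.~Fine, D.~Atzmon, and N.~Agmon, ``Anonymous multi-agent path finding with individual deadlines,'' in \emph{AAMAS}, 2023.

\bibitem{Okumura}
K.~Okumura and X.~D\'efago, ``Solving simultaneous target assignment and path planning efficiently with time-independent execution,'' \emph{Artificial Intelligence}, vol.~321, 103946, 2023.

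\bibitem{Calvi}
A.~Calvi, P.~Le~Bodic, S.~McGuire, and E.~Lam, ``Optimal unlabeled pebble motion on trees and its application to multi-agent path finding,'' arXiv:2603.23503, 2026.

\bibitem{LMR}
F.~T. Leighton, B.~M. Maggs, and S.~B. Rao, ``Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps,'' \emph{Combinatorica}, vol.~14, no.~2, pp.~167--186, 1994.

\bibitem{Turpin}
M.~Turpin, N.~Michael, and V.~Kumar, ``CAPT: Concurrent assignment and planning of trajectories for multiple robots,'' \emph{International Journal of Robotics Research}, vol.~33, no.~1, pp.~98--112, 2014.

\bibitem{Blum}
A.~Blum, P.~Chalasani, D.~Coppersmith, B.~Pulleyblank, P.~Raghavan, and M.~Sudan, ``The minimum latency problem,'' in \emph{STOC}, 1994, pp.~163--171.

\bibitem{Frederickson}
G.~N. Frederickson, ``Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees,'' \emph{SIAM Journal on Computing}, vol.~26, no.~2, pp.~484--538, 1997.

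\bibitem{GKR}
A.~Gupta, A.~Kumar, and T.~Roughgarden, ``Simpler and better approximation algorithms for network design,'' in \emph{STOC}, 2003, pp.~365--372.

\end{thebibliography}

\end{document}
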